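# RECOVERING ALL MAGNITUDES ON MOST SUPPORTS: THE OPTIMAL THRESHOLD FOR NON-UNIFORMLY SPARSE SIGNALS UNDER CONTINUOUS MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the entries of a signal be nonzero independently, with known probabilities $p_1,\dots,p_n$, and let $k=\sum p_i\to\infty$. We ask how many measurements are needed for the guarantee that weighted ℓ₁ minimization provides: on most signed supports, every choice of magnitudes, zero included, is recovered exactly. We find the answer up to $o(k)$, over all continuous measurement maps, linear or not, and all decoders. It is $\sum 2p_i/(1+p_i)$ for nonnegative signals and $\sum(2p_i-p_i^2)$ for signals with uniformly random signs. The first threshold is attained by nonnegative ℓ₁ minimization with an explicit Fourier matrix. The second is attained by a nonlinear map and is a lower bound for every matrix. The converse rests on a multigraded van Kampen obstruction in characteristic two.

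**Index Terms**— weighted ℓ₁ minimization, non-uniform sparsity, recovery threshold, upper bound theorem, face ring

## 1. INTRODUCTION

When some entries of a sparse vector $x\in\mathbb R^n$ are more likely to be nonzero than others, the usual decoder is

$$\min_z\ \sum_i w_i|z_i|\quad\text{subject to}\quad Az=Ax, \tag{1}$$

with weights $w_i>0$. The constraint $z\ge0$ is added when $x$ is known to be nonnegative. For Gaussian $A$ and signals made of blocks of different densities, Khajehnejad et al. [2] computed the number of measurements that (1) needs. Krishnaswamy, Oymak and Hassibi [1] obtained it from a Gaussian width, and observed that their approximation to the best weights does not involve the block sizes. With the best weights, the threshold is in fact the sum of the thresholds of the separate blocks [3].

These results optimize the weights, but fix the measurements and the form of the decoder. They do not say how much the prior is worth when everything may be designed, or whether measuring the blocks jointly can then beat measuring them separately.

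The classical counts do not settle this. About $k$ measurements suffice when the magnitudes are random [5], and $2k$ suffice for all $k$-sparse vectors. The guarantee of (1) lies between these: it may fail on a few supports, but on the others it holds for all magnitudes.

**Contributions:** We determine the optimal threshold for this guarantee. Let entry $i$ be nonzero with probability $p_i$, independently, and put

$$\Phi=\sum_i\frac{2p_i}{1+p_i}\ \ \text{(nonnegative signals)},\qquad \Phi=\sum_i(2p_i-p_i^2)\ \ \text{(uniform signs)}. \tag{2}$$

The following hold as $k\to\infty$, uniformly in $n$ and the $p_i$ (Theorem 4.2).

* With $\Phi+11k^{7/8}$ continuous measurements, all magnitudes can be recovered on a set of signed supports whose probability tends to one. For nonnegative signals, program (1) with a low-pass Fourier matrix does this. For signed signals our map is nonlinear.
* With $\Phi-11k^{7/8}$ continuous measurements and any decoder, with probability tending to one the signed support carries a signal whose relative ℓ₁ error is at least one.

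For nonnegative signals, linear programming is therefore optimal to first order among all continuous sensing schemes. For a fixed number of blocks it also has the optimal failure probability, up to a polynomial factor and a constant number of extra measurements (Theorem 4.3).

Section 2 defines the model and Section 3 collects the tools. Section 4 derives the threshold, and Section 5 relates it to earlier work.

## 2. SIGNAL MODEL

We write $q=1$ for nonnegative signals and $q=2$ for signed signals. Let $V=[n]\times\{+\}$ in the first case and $V=[n]\times\{+,-\}$ in the second. A *pattern* is a subset of $V$ that uses each coordinate at most once. The pattern of a vector $x$ is $\{(i,\operatorname{sign}x_i):x_i\ne0\}$. Let $\mathcal C(\sigma)$ be the closed cone of vectors whose pattern is contained in $\sigma$.

**Definition 2.1 (Non-uniformly sparse pattern)** *The random pattern $S$ uses coordinate $i$ with probability $p_i$, with a uniform choice among the $q$ signs, independently over $i$. Put*

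$$k=\sum_ip_i,\qquad \varphi_1(p)=\frac{2p}{1+p},\qquad\varphi_2(p)=2p-p^2,\qquad\Phi=\sum_i\varphi_q(p_i).$$

*In the* block model, *$[n]$ is partitioned into blocks of sizes $n_1,\dots,n_u$, and $p_i=\beta_b$ on block $b$. The corresponding parts of $V$ are $V_1,\dots,V_u$.*

**Definition 2.2 (Scheme)** *A scheme with $m$ measurements consists of a continuous map $A:\mathbb R^n\to\mathbb R^m$ and an arbitrary map that assigns an estimate $\hat x$ to $A(x)$. It* recovers *$\sigma$ if $\hat x=x$ for all $x\in\mathcal C(\sigma)$. It* approximates *$\sigma$ if every $x\in\mathcal C(\sigma)$ satisfies $\hat x=x$ or $\|\hat x-x\|_1<\|x\|_1$.*

For program (1), recovery in this sense is the usual notion of success. Indeed, suppose that $x$ has pattern $\sigma$ and is the unique minimizer, and let $x'\in\mathcal C(\sigma)$. For small $\delta>0$ we have $x-\delta x'\in\mathcal C(\sigma)$. If $x'+h$ were a competitor of $x'$ with no larger weighted norm, the triangle inequality would make $x+\delta h$ such a competitor of $x$. Hence $x'$ is also recovered.

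Our converse bounds extend to random schemes that are independent of $S$, by conditioning on the scheme.

## 3. MAIN THEOREMS

We use two known theorems, together with a necessary condition for recovery that replaces the null space condition.

A *complex* is a family of subsets of a finite set that is closed under taking subsets. The *deleted join* $\Delta^*$ of a complex $\Delta$ on $V$ has two copies of $V$ as its ground set. Its faces are the pairs $(\sigma,\rho)$ of disjoint members of $\Delta$. Exchanging the copies is an involution $T$. A map $f$ on the geometric realization $|\Delta^*|$ is *odd* if $f\circ T=-f$. We call $\Delta$ *$m$-separated* if there is a continuous odd map $|\Delta^*|\to\mathbb R^m\setminus\{0\}$. This property passes to subcomplexes and to larger $m$.

**Theorem 3.1 (Borsuk–Ulam theorem for chains [15])** *Let $r\ge1$. Suppose that $c_0,\dots,c_r$ are simplicial chains of $\Delta^*$ over a field of characteristic two, with $\dim c_i=i$ and*

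$$\partial c_i=(1+T)c_{i-1}\qquad(1\le i\le r).$$

*If the coefficients of $c_0$ have nonzero sum, then $\Delta$ is not $r$-separated.*

*Proof.* Otherwise there is an odd map to $S^{r-1}$. Push the chains forward to singular chains of the sphere, and then to $\mathbb{RP}^{r-1}$, where they become cycles $\bar c_i$. The connecting map in the transfer sequence of the double cover sends $[\bar c_i]$ to $[\bar c_{i-1}]$. Since $[\bar c_0]\ne0$, we get $[\bar c_r]\neq0$. But $H_r(\mathbb{RP}^{r-1})=0$. ∎

The *face ring* $\mathbb F[\Delta]$ over a field $\mathbb F$ is the polynomial ring in variables $X_v$, $v\in V$, modulo the monomials whose support is not in $\Delta$. In the block model we grade it by the degree in each block. Its Hilbert series is

$$H_\Delta(\tau_1,\dots,\tau_u)=\sum_{\sigma\in\Delta}\prod_b\Big(\frac{\tau_b}{1-\tau_b}\Big)^{|\sigma\cap V_b|}. \tag{3}$$

**Theorem 3.2 (Neighborly symmetric spheres)** *Let $q=2$, $u=1$ and $n\ge2j\ge4$. There is a complex $\Delta$ of patterns that triangulates $S^{2j-1}$ and contains all patterns of size at most $j$ (Novik and Zheng [14]). For every triangulation $\Delta$ of $S^{2j-1}$, the polynomial $(1-\tau)^{2j}H_\Delta(\tau)$ has nonnegative coefficients (Stanley [7]).*

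The necessary condition is an instance of the standard deleted join argument [16].

**Theorem 3.3 (Separation condition)** *The patterns approximated by a scheme with $m$ measurements form an $m$-separated complex.*

*Proof.* They form a complex $\Delta$ by Definition 2.2. A point of $|\Delta^*|$ is a pair of vectors $x\in\mathcal C(\sigma)$, $x'\in\mathcal C(\rho)$, where $\sigma,\rho\in\Delta$ are disjoint and $\|x\|_1+\|x'\|_1=1$. Disjointness gives $x_ix_i'\le0$ for all $i$, so $\|x-x'\|_1=1$.

The map $(x,x')\mapsto A(x)-A(x')$ is continuous and odd. If it vanished, $x$ and $x'$ would have the same estimate $\hat x$. At least one of them is nonzero, so we would get

$$1\le\|\hat x-x\|_1+\|\hat x-x'\|_1<\|x\|_1+\|x'\|_1=1.\qquad∎$$

## 4. ANALYSIS OF THE RECOVERY THRESHOLD

### 4.1. A matrix for nonnegative signals

Order the coordinates so that $p_1\le\dots\le p_n$, keeping each block consecutive in the block model. Put $t_i=2\pi i/n$. Let $A_m$ be the matrix with rows $(1)_i$, $(\cos ft_i)_i$ and $(\sin ft_i)_i$ for $1\le f\le\lfloor(m-1)/2\rfloor$. It has at most $m$ rows.

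For $q=1$ we identify a pattern with a subset of $[n]$. Let $D(S)$ be the largest size of a subset of $S$ with no two consecutive elements. A maximal run of length $\ell$ in $S$ contributes $\lceil \ell/2\rceil$ to $D(S)$. The first part of the next lemma is Gale's evenness argument [8]; see also [4].

**Lemma 4.1** *Let $q=1$. If $2D(S)+1\le m$, then the nonnegative program (1), with matrix $A_m$ and any weights, recovers $S$. Moreover,*

$$2\,\mathbb ED(S)\le\Phi+1,\qquad\operatorname{Var}D(S)\le k.$$

*Consequently, if $s>0$ and $m\ge\Phi+2(s+1)$, the program fails with probability at most $k/s^2$.*

*Proof.* List the elements of $S$, repeating the last element of each run of odd length. The list has $2D(S)$ entries. The product $Q(t)=\prod\sin((t-t_i)/2)$ over the list is a trigonometric polynomial of degree $D(S)$, so $(Q(t_i))_i$ lies in the row space of $A_m$. It vanishes on $S$. It is positive at every other node, because each run contributes an even number of factors of the same sign.

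Let $x\in\mathcal C(S)$, $z\ge0$ and $A_mz=A_mx$. Then $\sum_iQ(t_i)z_i=0$, so $z$ is supported in $S$. The at most $2D(S)$ columns indexed by $S$ are independent, by the Vandermonde determinant. Hence $z=x$.

To compute $D(S)$, scan from left to right and select $i$ if $i\in S$ and $i-1$ was not selected. The selection probabilities satisfy $\pi_0=0$ and $\pi_i=p_i(1-\pi_{i-1})$. Equivalently,

$$2\pi_i=\varphi_1(p_i)(1+\pi_i-\pi_{i-1}).$$

Summation by parts gives

$$2\,\mathbb ED(S)=\Phi+\varphi_1(p_n)\pi_n-\sum_{i<n}\big(\varphi_1(p_{i+1})-\varphi_1(p_i)\big)\pi_i\le\Phi+1.$$

Changing one coordinate changes $D(S)$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}D(S)\le\sum p_i(1-p_i)\le k$. The last claim is Chebyshev's inequality. ∎

### 4.2. A vanishing lemma

Fix blocks $V_1,\dots,V_u$ and a vector $\mathbf j=(j_1,\dots,j_u)$ of nonnegative integers with sum $j$. Let $L=L_1\sqcup\dots\sqcup L_u$ be an ordered index set with $|L_b|=2j_b$. Take an indeterminate $a_{lv}$ whenever $l\in L_b$ and $v\in V_b$ for the same $b$, and put $a_{lv}=0$ otherwise. Let $\mathbb F$ be the field of rational functions in these indeterminates over $\mathbb F_2$. Define

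$$\theta_l=\sum_va_{lv}X_v,\qquad M=\mathbb F[\Delta]/(\theta_l:l\in L).$$

Each $\theta_l$ involves only one block, so $M$ is still graded by the degree in each block.

**Lemma 4.2** *If $\Delta$ is $m$-separated and $2j>m$, then the component $M_{\mathbf j}$ is zero.*

*Proof.* Suppose not. Choose an $\mathbb F$-linear functional $\omega$ on $M$ that is nonzero on $M_{\mathbf j}$. We construct the chains of Theorem 3.1 with $r=2j-1\ge m$, which is a contradiction.

**Step 1: An algebra of chains.** Let $R=M\otimes_{\mathbb F}M$, with $y_v=X_v\otimes1$ and $y_v'=1\otimes X_v$. Consider the commutative algebra

$$E=R[e_v,e_v':v\in V]\,/\,(e_v^2,\ e_v'^2).$$

Let $\partial$ be the $R$-linear derivation with $\partial e_v=\partial e_v'=1$. It is well defined because the characteristic is two. Let $T$ be the $\mathbb F$-algebra involution that exchanges $y_v$ with $y_v'$ and $e_v$ with $e_v'$. It commutes with $\partial$.

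Call an element of $E$ *admissible* if it is an $R$-linear combination of products

$$\prod_{v\in\sigma}y_ve_v\prod_{v\in\rho}y_v'e_v',\qquad\sigma\cap\rho=\emptyset. \tag{4}$$

Such a product is zero unless $\sigma,\rho\in\Delta$. Put

$$\varepsilon_v=y_ve_v+y_v'e_v',\qquad\xi_l=\sum_va_{lv}y_ve_v,\qquad\zeta_l=(1+T)\xi_l=\sum_va_{lv}\varepsilon_v.$$

Since $\varepsilon_v^2=0$, every polynomial in the $\varepsilon_v$ is admissible. Since $\theta_l=0$ in $M$, we have $\partial\xi_l=\partial\zeta_l=0$.

For $P\subseteq L$ define

$$Z_P=\prod_{l\in P}\zeta_l,\qquad Z_{P,v}=\sum_{l\in P}a_{lv}Z_{P\setminus l}.$$

Both are fixed by $T$ and killed by $\partial$. Let $Z_P^{(v)}=\prod_{l\in P}\sum_{w\ne v}a_{lw}\varepsilon_w$. Expanding in $\varepsilon_v$ gives

$$Z_P=Z_P^{(v)}+\varepsilon_v\sum_{l\in P}a_{lv}Z^{(v)}_{P\setminus l}.$$

Apply this expansion to each term of $Z_{P,v}$. The coefficient of $\varepsilon_v$ is a symmetric sum over ordered pairs $l\ne l'$, so it vanishes in characteristic two. Therefore

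$$Z_{P,v}=\sum_{l\in P}a_{lv}Z^{(v)}_{P\setminus l},\qquad Z_P=Z_P^{(v)}+\varepsilon_vZ_{P,v}. \tag{5}$$

In particular, $Z_{P,v}$ is a polynomial in the $\varepsilon_w$ with $w\ne v$.

**Step 2: Descending two dimensions.** Let $|P|\ge2$ be even, and put $l=\max P$ and $Q=P\setminus l$. Define

$$B_P=\sum_va_{lv}\,y_ve_v\,Z_Q^{(v)},\qquad B_P'=\sum_va_{lv}\,y_vy_v'e_v\,Z_{Q,v}.$$

Both are admissible. Their degrees in the variables $e,e'$ are $|P|$ and $|P|-1$. By (5),

$$B_P=\xi_lZ_Q+\sum_va_{lv}\,y_vy_v'\,e_ve_v'\,Z_{Q,v}.$$

The first term on the right is killed by $\partial$, and the sum is fixed by $T$. Using $\partial(e_ve_v')=e_v+e_v'$, we obtain

$$(1+T)B_P=Z_P,\qquad\partial B_P=(1+T)B_P',\qquad\partial B_P'=\sum_{l'\in Q}G_{ll'}Z_{Q\setminus l'}, \tag{6}$$

where $G_{ll'}=\sum_va_{lv}a_{l'v}\,y_vy_v'\in R$ is fixed by $T$.

**Step 3: Iterating.** Start from $W_j=Z_L$. Suppose that $i\ge1$ and $W_i=\sum_{|P|=2i}\lambda_PZ_P$, with coefficients $\lambda_P\in R$ fixed by $T$. Put

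$$C_{2i-1}=\sum_P\lambda_PB_P,\qquad C_{2i-2}=\sum_P\lambda_PB_P',\qquad W_{i-1}=\partial C_{2i-2}.$$

The last identity in (6) writes $W_{i-1}$ in the same form, so the recursion continues. The first two identities give

$$\partial C_i=(1+T)C_{i-1}\qquad(1\le i\le2j-1).$$

Each round pairs the largest remaining index with another remaining index. Hence

$$\partial C_0=W_0=\sum_{\mathcal M}\ \prod_{\{l,l'\}\in\mathcal M}G_{ll'}, \tag{7}$$

where $\mathcal M$ runs over the perfect matchings of $L$.

The algebra $E$ is a free $R$-module on the squarefree monomials in $e,e'$. Apply $\Omega=\omega\otimes\omega:R\to\mathbb F$ to the coefficients. This operation commutes with $\partial$ and $T$. Identify the monomial $\prod_{v\in\sigma}e_v\prod_{v\in\rho}e_v'$ with the simplex $(\sigma,\rho)$, so that $\partial$ becomes the simplicial boundary. By (4), $c_i=\Omega(C_i)$ is an $i$-chain of $\Delta^*$. These chains satisfy $\partial c_i=(1+T)c_{i-1}$, and the coefficients of $c_0$ sum to $\Omega(W_0)$.

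**Step 4: The sum is nonzero.** Expand (7). A term is given by a matching and a map $f:L\to V$ that is constant on each matched pair and sends each $L_b$ into $V_b$. If the fibers of $f$ have sizes $2\alpha_v(f)$, the number of compatible matchings is $\prod_v(2\alpha_v(f)-1)!!$, which is odd. Thus

$$\Omega(W_0)=\sum_f\Big(\prod_{l\in L}a_{l,f(l)}\Big)\,\omega\big(X^{\alpha(f)}\big)^2, \tag{8}$$

where $f$ runs over the block-preserving maps with even fibers.

The products in parentheses are distinct squarefree monomials. Such monomials are linearly independent over the subfield of squares of $\mathbb F$. To see this, clear denominators and note that the square of a polynomial over $\mathbb F_2$ has only even exponents.

Every monomial of multidegree $\mathbf j$ equals $X^{\alpha(f)}$ for some $f$, and $\omega$ is nonzero on at least one of them. So (8) is nonzero, and Theorem 3.1 applies. ∎

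### 4.3. From vanishing to probability

Consider the block model with all $\beta_b<1$, and let $0\le2j_b\le n_b$. Define $\tau_b\in[0,1)$ and a power series $g_b$ by

$$\frac{\tau_b}{1-\tau_b}=\frac{\beta_b}{q(1-\beta_b)},\qquad g_b(\tau)=\frac{(1+(q-1)\tau)^{n_b}}{(1-\tau)^{n_b-2j_b}}.$$

Then $1/(1-\beta_b)=(1+(q-1)\tau_b)/(1-\tau_b)$. By (3), every complex $\Delta$ of patterns satisfies

$$\mathbb P(S\in\Delta)=H_\Delta(\tau_1,\dots,\tau_u)\prod_b\frac{(1-\tau_b)^{2j_b}}{g_b(\tau_b)}. \tag{9}$$

Let $N_b$ be a random integer with generating function $\mathbb Ez^{N_b}=g_b(\tau_bz)/g_b(\tau_b)$. For $q=1$ it is the number of successes before failure number $n_b-2j_b$, in independent trials with success probability $\tau_b=\beta_b$. For $q=2$ it is the same count with $\tau_b=\beta_b/(2-\beta_b)$, plus an independent $\mathrm{Bin}(n_b,\beta_b/2)$ variable.

**Lemma 4.3** *If $\Delta$ is an $m$-separated complex of patterns and $2\sum_bj_b>m$, then*

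$$\mathbb P(S\notin\Delta)\ \ge\ \prod_b\mathbb P(N_b\ge j_b). \tag{10}$$

*Proof.* We bound the Hilbert series $H_M$ from both sides.

Let $M'$ be a graded quotient of $\mathbb F[\Delta]$ and let $\theta$ be a linear form in block $b$. The ideal $\theta M'$ is an image of $M'$, shifted by one degree in that block. Thus $H_{M'/\theta M'}\ge(1-\tau_b)H_{M'}$ at the point $(\tau_1,\dots,\tau_u)$. Applying this to all the $\theta_l$ and using (9) gives

$$H_M(\tau_1,\dots,\tau_u)\ge\mathbb P(S\in\Delta)\prod_bg_b(\tau_b). \tag{11}$$

Next, we claim that each coefficient of $H_M$ is at most the corresponding coefficient of $\prod_bg_b$. It suffices to check this when $\Delta$ contains all patterns, since every other $M$ is a quotient of that one. The face ring is then a tensor product over the coordinates, with factors $\mathbb F[X]$ if $q=1$ and $\mathbb F[X_+,X_-]/(X_+X_-)$ if $q=2$. Each factor has series $(1+(q-1)\tau)/(1-\tau)$.

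Each component of $M$ is the cokernel of a matrix whose entries are polynomials in the $a_{lv}$. Specializing these to elements of $\mathbb F_2$ cannot raise the rank, so it cannot lower the dimension of the cokernel. Specialize the forms of block $b$ to $X$ (if $q=1$) or $X_++X_-$ (if $q=2$) at $2j_b$ distinct coordinates. The factor at each of these coordinates then has series $1+(q-1)\tau$. The full series becomes $\prod_bg_b$, which proves the claim.

By Lemma 4.2, $M_{\mathbf j}=0$. If $\mathbf r\ge\mathbf j$ coordinatewise, every monomial of multidegree $\mathbf r$ has a divisor of multidegree $\mathbf j$, so $M_{\mathbf r}=0$ as well. Hence

$$H_M(\tau_1,\dots,\tau_u)\le\Big(1-\prod_b\mathbb P(N_b\ge j_b)\Big)\prod_bg_b(\tau_b).$$

Comparing with (11) gives (10). ∎

We also need to know where $N_b$ crosses $j_b$. Put $\kappa_b=\tau_b/(1-\tau_b)$ and $j_b^*=n_b\varphi_q(\beta_b)/2$. Direct substitution, for $q=1$ and for $q=2$, gives

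$$\mathbb EN_b-j_b=(n_b-2j_b)\kappa_b+(q-1)\frac{n_b\beta_b}2-j_b=(1+2\kappa_b)(j_b^*-j_b).$$

The negative binomial part of $N_b$ has variance $(n_b-2j_b)\kappa_b(1+\kappa_b)$. Therefore

$$\frac{\operatorname{Var}N_b}{(1+2\kappa_b)^2}\le\frac{n_b\tau_b}{(1+\tau_b)^2}+(q-1)\frac{n_b\beta_b}2\le n_b\beta_b.$$

For $s>0$, Chebyshev's inequality now yields

$$\mathbb P(N_b<j_b)\le\frac{n_b\beta_b}{s^2}\ \ \text{if }j_b\le j_b^*-s,\qquad\mathbb P(N_b>j_b)\le\frac{n_b\beta_b}{s^2}\ \ \text{if }j_b\ge j_b^*+s. \tag{12}$$

### 4.4. The threshold

**Theorem 4.1 (Block model)** *Consider $u$ blocks, $q\in\{1,2\}$ and $s\ge2$.*

*(a) If $m<\Phi-2u(s+1)$, every $m$-separated complex of patterns contains $S$ with probability at most $k/s^2$. In particular, every scheme with $m$ measurements approximates $S$ with probability at most $k/s^2$.*

*(b) If $m\ge\Phi+2u(s+1)$, some scheme with $m$ measurements recovers $S$ with probability at least $1-k/s^2$.*

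*Proof.* (a) For a fixed complex, all quantities are continuous in the $\beta_b$, so we may assume that $\beta_b<1$. Take $j_b=\max\{0,\lfloor j_b^*-s\rfloor\}$. Then $2j_b\le n_b$ and $2\sum j_b\ge\Phi-2u(s+1)>m$. By (10) and (12),

$$\mathbb P(S\in\Delta)\le\sum_b\mathbb P(N_b<j_b)\le k/s^2,$$

where blocks with $j_b=0$ contribute nothing. Theorem 3.3 gives the statement about schemes.

(b) For $q=1$ use Lemma 4.1. For $q=2$, measure each block separately with at most $2j_b$ measurements, where $j_b=\lceil j_b^*+s\rceil\ge2$. The total is at most $\Phi+2u(s+1)$.

If $2j_b\ge n_b$, measure all entries of the block. Otherwise $\beta_b<1$, and we take the sphere $\Delta$ of Theorem 3.2 on that block, with $j=j_b$. The closed set $\bigcup_{\sigma\in\Delta}\mathcal C(\sigma)$ is the cone over a $(2j_b-1)$-sphere, so it is homeomorphic to $\mathbb R^{2j_b}$. Extend a homeomorphism to a continuous map on $\mathbb R^{n_b}$ by Tietze's theorem, and decode with the inverse of the homeomorphism. This recovers every pattern in $\Delta$.

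Since $\Delta$ contains all patterns of size at most $j_b$, the polynomial $(1-\tau)^{2j_b}H_\Delta(\tau)$ agrees with $g_b(\tau)$ through degree $j_b$. Its other coefficients are nonnegative. By (9), the block is recovered with probability at least $\mathbb P(N_b\le j_b)$. Now apply (12) and a union bound. ∎

**Theorem 4.2 (Arbitrary probabilities)** *Let $q\in\{1,2\}$, and let $p_1,\dots,p_n\in[0,1]$ have sum $k\ge4$.*

*(a) If $m\le\Phi-11k^{7/8}$, every scheme with $m$ measurements approximates $S$ with probability at most $3k^{-1/4}$.*

*(b) If $m\ge\Phi+11k^{7/8}$, some scheme with $m$ measurements recovers $S$ with probability at least $1-3k^{-1/4}$. For $q=1$, the nonnegative program (1) with matrix $A_m$ and any weights is such a scheme.*

*Proof.* Put $u=\lceil k^{1/4}\rceil$ and $s=k^{5/8}\ge2$. Then $2u(s+1)\le6k^{7/8}$ and $k/s^2=k^{-1/4}$. Ignore coordinates with $p_i=0$, and let $\bar p_i$ be $p_i$ rounded up to a multiple of $1/u$.

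(a) Generate $S$ in two stages. First keep each coordinate $i$ with probability $p_i/\bar p_i$, obtaining a set $I$. Then use each kept coordinate with probability $\bar p_i$. Given $I$, this is a block model with at most $u$ blocks, with parameters

$$k_I=\sum_{i\in I}\bar p_i,\qquad\Phi_I=\sum_{i\in I}\varphi_q(\bar p_i).$$

On $(0,1]$ we have $\varphi_q\le1$, and the function $\varphi_q(p)/p$ is 2-Lipschitz and at most 2. Therefore

$$\mathbb Ek_I=k,\qquad\mathbb E\Phi_I\ge\Phi-2k/u,\qquad\operatorname{Var}\Phi_I\le\mathbb E\Phi_I\le2k.$$

Outside an event of probability at most $2k/s^2$, we have $\Phi_I>\Phi-2k/u-s$, and hence $m<\Phi_I-2u(s+1)$. For each such $I$, apply Theorem 4.1(a) to the complex of approximated patterns that use only coordinates in $I$. Averaging over $I$ bounds the probability of approximation by $2k/s^2+\mathbb Ek_I/s^2=3k^{-1/4}$.

(b) For $q=1$ use Lemma 4.1. For $q=2$, split the coordinates into those with $p_i<k^{-1/8}$ and the rest. Let $k_0,\Phi_0$ and $k_1,\Phi_1$ be the contributions of the two groups to $k$ and $\Phi$.

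On the first group use a Vandermonde matrix with $2\lceil k_0+s\rceil$ rows. It is injective on vectors with at most $\lceil k_0+s\rceil$ nonzero entries, so it fails with probability at most $k_0/s^2$. Since $2p=\varphi_2(p)+p^2$, it has at most $\Phi_0+k_0k^{-1/8}+3s$ rows.

On the second group use Theorem 4.1(b) with the probabilities $\bar p_i$. Recovered patterns form a complex, so lowering the probabilities back to $p_i$ cannot increase the failure probability. In this group $\bar p_i-p_i\le k^{-1/4}\le p_ik^{-1/8}$, and $\varphi_2$ is 2-Lipschitz. Thus the construction uses at most $\Phi_1+2k_1k^{-1/8}+2u(s+1)$ measurements and fails with probability at most $2k_1/s^2$. Adding the two groups proves the claim. ∎

For nonnegative signals, (10) also gives a direct comparison at every length.

**Theorem 4.3 (Failure probability of linear programming)** *Consider the block model with $q=1$ and $u$ blocks. Suppose that some scheme with $m$ measurements approximates $S$ with probability $1-\eta$. Then the nonnegative program (1) with matrix $A_{m+2u+1}$ recovers $S$ with probability at least $1-(n+1)^{u-1}\eta$.*

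*Proof.* Let $D_b$ be the value of $D$ on the part of $S$ in block $b$, after deleting the last two coordinates of the block (or all of them, if $n_b<2$). The $D_b$ are independent, and $D(S)\le\sum_b(D_b+1)$.

Let $j_b\ge1$. The event $D_b\ge j_b$ is empty unless $n_b>2j_b$. In the scan of Lemma 4.1, each selection skips one coordinate. So for $n_b>2j_b$ and $\beta_b<1$,

$$\mathbb P(D_b\ge j_b)=\mathbb P\big(\mathrm{Bin}(n_b-j_b-1,\beta_b)\ge j_b\big)=\mathbb P(N_b\ge j_b).$$

By Theorem 3.3 and (10), $\prod_b\mathbb P(D_b\ge j_b)\le\eta$ whenever $2\sum j_b>m$. This extends to $\beta_b=1$ by continuity.

If the program fails, Lemma 4.1 gives $2D(S)>m+2u$, and so $2\sum D_b>m$. Then there is a vector $\mathbf j$ with sum $\lfloor m/2\rfloor+1$ and $0\le j_b\le D_b\le n$ for all $b$. There are at most $(n+1)^{u-1}$ candidates for $\mathbf j$, and each of the corresponding events has probability at most $\eta$. ∎

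## 5. RESULTS

We first return to the model of [1], in which the number of nonzero entries of each block is fixed.

**Corollary 5.1** *Fix $u$, block fractions $\gamma_b>0$ and densities $\beta_b$, and let $n\to\infty$. In block $b$, choose a uniformly random support of size $(\beta_b+o(1))\gamma_bn$, with uniform signs if $q=2$. Put*

$$\alpha^*=\sum_b\gamma_b\frac{2\beta_b}{1+\beta_b}\quad(q=1),\qquad\alpha^*=\sum_b\gamma_b(2\beta_b-\beta_b^2)\quad(q=2).$$

*If $m/n\to\alpha<\alpha^*$, every sequence of schemes approximates the pattern with probability tending to zero. If $m/n\to\alpha>\alpha^*$, some sequence of schemes recovers it with probability tending to one. For $q=1$, the nonnegative program (1) with $A_m$ does so.*

*Proof.* With probability tending to one, the pattern can be coupled to contain the pattern of Definition 2.1 with densities $\max(\beta_b-\delta,0)$, and to be contained in the one with densities $\min(\beta_b+\delta,1)$. Recovered patterns and approximated patterns both form complexes. Apply Theorem 4.2 with a small fixed $\delta>0$. ∎

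**Comparison with previous work:** For two equal blocks with densities $0.65$ and $0.1$, an example in [1], optimally weighted ℓ₁ minimization needs about $0.62n$ Gaussian measurements. The optimum over all schemes is about $0.534n$. If the signal is nonnegative, it is about $0.485n$.

When all $p_i$ are equal and the decoder is nonnegative linear programming, the value $2p/(1+p)$ can be computed from McMullen's upper bound theorem [6], through the correspondence with polytopes in [4]. We do not claim that case as new. Wagner and Welzl [17] proved an analogue of the upper bound theorem for identically distributed points, and Adin and Stanley proved one for centrally symmetric spheres (see [18]).

Those bounds do not distinguish between faces of the same size. In the linear regime, a non-uniform prior is concentrated on an exponentially small share of the supports of a given size, so the multigraded Lemma 4.2 is what allows the blocks to be treated together. Since the cone over an embedding is injective, Theorem 4.2(a) with $q=1$ also applies to the faces of any complex embedded in $S^{m-1}$. It is thus an asymptotic upper bound theorem for arbitrary product measures.

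Several ideas in the proof come from the theory of face numbers:

* Bounding face numbers by Hilbert series is Stanley's method [7]. Linking generic linear forms to the van Kampen obstruction is a program of Kalai and Sarkaria [9].
* For one block and piecewise linear embeddings, vanishing of the kind in Lemma 4.2 follows from Adiprasito's Lefschetz theorem [10].
* Kalai, Nevo and Novik [13] conjectured a version for balanced complexes, with two forms for each color, and proved it for planar bipartite graphs.
* The use of characteristic two and independence over squares is due to Papadakis and Petrotou [11]. Sums of squares like (8) occur in the Parseval–Rayleigh identities of [12].

We know of no reference for the multigraded, purely topological statement of Lemma 4.2.

### 5.1. Conclusion

The optimal threshold is a sum over the coordinates. To first order, measuring the blocks jointly never beats measuring them separately, so the decoupling seen for Gaussian matrices in [1, 3] persists over all continuous schemes. For signed signals, a non-uniform prior saves $\sum_i(p_i-\bar p)^2+o(k)$ measurements compared with the uniform prior of the same mean $\bar p$. For nonnegative signals, the full benefit of the prior is obtained by sorting the columns of a Fourier matrix, and no weights need to be tuned.

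Our achievability results concern noiseless measurements. For signed signals, we have not shown that a linear map or an efficient decoder attains the threshold.
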